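# Tight Conditional Limits on Estimating the Expected Peak Impact of Stealthy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To rank the vulnerabilities of a control system, a defender needs to know how much damage a stealthy attack can cause. For stochastic linear systems, Milošević, Sandberg, and Johansson proposed to measure this damage by the worst-case expected infinity norm of the critical states, and derived a lower bound on it. In this paper, we determine how far such bounds can be improved when the plant is part of the input. In general, the best approximation factor is two. Every larger factor is attained in randomized polynomial time, and no smaller one is unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even for replay attacks that leave the residual distribution unchanged. If the number of reference signals is bounded, the factor $1+\delta$ is attained in time $S^{O(1/\delta^2)}$, where $S$ is the input size. Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal up to a constant, even for bias injection without a reference. Finally, an example shows unconditionally that the convergence rate of our algorithm is sharp.

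## I. Introduction

Security budgets for industrial control systems are limited, so a defender has to decide which vulnerabilities to remove first. One input to this decision is the largest impact that an attacker can achieve without being noticed. It is therefore important to know how accurately this impact can be computed.

For deterministic systems, the worst-case infinity norm of the critical states can be found by convex optimization [3]. Milošević, Sandberg, and Johansson [1] studied two stochastic counterparts under a Kullback–Leibler (KL) stealthiness constraint. The first, $I_1$, is the largest probability that a single critical state is unsafe at a single time. They showed that it can be maximized exactly. The second, $I_2$, is the expected infinity norm of the critical trajectory, which we call the expected peak. For this metric, [1] gives a lower bound, and the journal version [2] gives bounds from both sides. Other works on KL or likelihood-based stealthiness treat quadratic costs [4], [5] or detector design [6]. We know of no earlier approximation scheme or complexity lower bound for maximizing $I_2$.

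Expected maxima have also been studied outside control. For a fixed centered Gaussian vector, the expected maximum can be approximated deterministically [7]. The optimization problems in [8]–[10] select random variables, sums of them, or their variances. Here the covariance is fixed and the mean ranges over a convex set. This is closer to computing an operator norm, for which both hardness results [11] and enumeration algorithms [12] are known. However, those results concern other objectives and do not determine the approximability of $I_2$.

This paper makes three contributions. Firstly, we extend the algorithm of [1] to a hierarchy. Its first level is within a factor two of the impact. Its level $p$ has relative error at most $\sqrt{(n_{y_r}+1)/p}$, where $n_{y_r}$ is the number of reference signals (Theorem 1).

Secondly, we prove that the factor two is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 2). Under this assumption, no efficient algorithm can tell whether a perfectly stealthy replay attack leaves the expected peak almost unchanged or almost doubles it.

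Thirdly, for bounded $n_{y_r}$, we prove that the exponent $O(1/\delta^2)$ of the hierarchy is optimal among all algorithms, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH) (Theorem 3). The two lower bounds are the main results. Both use horizon $N=1$ and plants of growing dimension.

We remark that several of our tools are known. Theorem 1 uses Maurey's sampling argument, as do [12], [13], and its factor-two part is elementary. Theorem 2 starts from the verifier of Samorodnitsky and Trevisan [14] and amplifies a gap by random sampling, in the manner of [15]. Theorem 3 splits a formula into blocks of clauses, as in [16].

Section II recalls the model, and Section III states the computational problem. Section IV contains the main results. Section V constructs the systems used in the lower bounds, Section VI gives an example, and Section VII concludes.

*Notation.* We write $\mathbf I$ for an identity matrix, $e_i$ for a unit coordinate vector, and $T(i,:)$ for row $i$ of $T$. The vector $x_{a:b}$ stacks $x(a),\dots,x(b)$. The variables $g_i,g_i'$ are independent standard Gaussians.

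## II. Model Setup

We use the model of [1]. The plant, the steady-state Kalman filter, the controller, and the residual are

$$
\begin{aligned}
x(k+1)&=Ax(k)+B\tilde u(k)+v(k), & y(k)&=Cx(k)+w(k),\\
\hat x(k+1)&=(A-KC)\hat x(k)+Bu(k)+K\tilde y(k), & u(k)&=-L_{\hat x}\hat x(k)+L_{y_r}y_r,\\
\tilde r(k)&=\Sigma_r^{-1/2}\big(\tilde y(k)-C\hat x(k)\big).
\end{aligned}
$$

The noises $v,w$ are independent, white, centered, and Gaussian, with covariances $\Sigma_v,\Sigma_w\succ0$. The plant is controllable and observable, and the nominal loop is stable. With $\Sigma_e$ denoting the steady-state prediction error covariance, we have $\Sigma_r=C\Sigma_eC^T+\Sigma_w$ and $K=A\Sigma_eC^T\Sigma_r^{-1}$. The reference $y_r\in\mathbb R^{n_{y_r}}$ is constant and satisfies $\|Q_{y_r}y_r\|_\infty\le1$, where $Q_{y_r}$ is invertible. The critical states are $z(k)=Q_zx(k)\in\mathbb R^{n_z}$, where $Q_z$ has full row rank.

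Before time $0$, the system is stationary, $\tilde y=y$, and $\tilde u=u$. From time $0$ on, the attacker follows one of the strategies in [1, Sec. V]. Our algorithm applies to all of them. Our lower bounds use the following ones.

* *Replay.* The compromised sensors report the values recorded $N+1$ steps earlier, and the compromised actuators receive zero.
* *Injection.* A deterministic signal $a(k)$ is added to the compromised channels. It is arbitrary in false data injection (FDI) and constant in bias injection.

Let $r$ be the residual without attack, which is white with identity covariance. An attack is stealthy over the horizon $N$ if the KL divergence satisfies

$$
\tfrac1{N+1}\,\mathcal D(\tilde r_{0:N}\,\|\,r_{0:N})\le\epsilon. \tag{1}
$$

## III. Problem Formulation

### A. Decision Variables and Impact Metric

The reference in force during a future attack is unknown. Following [1], we therefore maximize over $d=(a_{0:N},y_r)$. Put $m=n_zN$. By [1, Lemmas 2 and 3, Proposition 1],

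$$
z_{1:N}=Td+\xi\in\mathbb R^m,\qquad \xi\sim\mathcal N(0,\Sigma_Z),
$$

and the admissible decisions form the set

$$
\mathcal C=\{d:\ \|Qd\|_\infty\le1,\ \ d^TWd\le\epsilon',\ \ Fd=0\}.
$$

The three constraints express the reference bound, stealthiness, and the strategy. The matrix $Q$ has $n_{y_r}$ rows, $W\succeq0$, and none of the data depend on $d$. As in [1], we exclude the degenerate, infeasible, and unbounded cases.

**Assumption 1.** The covariance of $\tilde r_{0:N}$ is positive definite, $\epsilon'\ge0$, and $\operatorname{null}Q\cap\operatorname{null}W\cap\operatorname{null}F\subseteq\operatorname{null}T$.

**Problem 1** (Problem 2 of [1]). Find

$$
I_2^*=\max_{d\in\mathcal C}I_2(d),\qquad I_2(d)=\mathbb E\|Td+\xi\|_\infty .
$$

We also use the quantities

$$
\mu=\max_{d\in\mathcal C}\|Td\|_\infty,\qquad \nu=\mathbb E\|\xi\|_\infty .
$$

The lower bound in [1, Theorem 2] is $\mu\le I_2^*$.

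### B. Computational Model

The input consists of rational data $(T,\Sigma_Z,Q,W,F,\epsilon')$ of total bit length $S$. Our reductions also produce rational system matrices, so the lower bounds hold for either description. A randomized algorithm *estimates the impact within a factor $\rho$* if, with probability at least $2/3$, it returns a number in $[I_2^*/\rho,\,I_2^*]$. The median of repeated runs raises this probability to any constant below one.

A 3-CNF formula is *$\gamma$-unsatisfiable* if every assignment violates at least a fraction $\gamma$ of its clauses. By the PCP theorem [17], for some rational $\gamma>0$ it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable formulas. The next assumption is needed only in Theorem 3(b).

**Assumption 2** (randomized Gap-ETH, see [16, Conjecture 2.5]). There are constants $\beta,\gamma,D>0$ with the following property. On 3-CNF formulas with $n_0$ variables and at most $Dn_0$ clauses, no algorithm running in time $O(2^{\beta n_0})$ distinguishes satisfiable from $\gamma$-unsatisfiable formulas with probability at least $2/3$.

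## IV. Main Results

We first collect the technical tools. We then analyze the algorithm (Theorem 1) and prove the two matching lower bounds (Theorems 2 and 3).

### A. Preliminaries

We use three standard Gaussian facts [18]:

$$
\mathbb E\max_{i\le j}|g_i|\le\sqrt{2\ln 2j},\qquad \mathbb E\max_{i\le j}g_i=(1+o(1))\sqrt{2\ln j}\quad (j\to\infty), \tag{2}
$$

and, for every Gaussian vector $X$ with arbitrary mean,

$$
\operatorname{Var}\|X\|_\infty\le\max_i\operatorname{Var}X_i . \tag{3}
$$

The first lemma provides the instances of Problem 1 that we need. It is proved in Section V.

**Lemma 1.** Let $H\in\mathbb Q^{m\times n}$. The following instances, with $N=1$ and satisfying all the model assumptions, can be constructed in polynomial time.

(a) For rational $\sigma>0$ and $\epsilon\ge0$, a replay instance with
$$I_2(d)=\mathbb E\|Hy_r+\xi\|_\infty,\qquad y_r\in[-1,1]^n,\qquad \Sigma_Z=\sigma^2\mathbf I.$$
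For every reference, the divergence in (1) is zero, and the expected peak without attack is $\nu$.

(b) For rational $\Sigma\succ0$, $R>0$, and $\epsilon>0$, an FDI or bias injection instance with $n_{y_r}=1$, $L_{y_r}=0$, and
$$I_2(d)=\mathbb E\|Ha+\xi\|_\infty,\qquad \|a\|_2^2\le R,\qquad \Sigma_Z=\Sigma,$$
where $a=a(0)$.

The second lemma is a weak form of the main theorem of [14].

**Lemma 2** (Samorodnitsky and Trevisan [14]). Fix an even $f\ge2$ and put $q=f+f^2/4$. A 3-CNF formula $\varphi$ can be mapped in polynomial time to a list of tests on strings $s\in\{\pm1\}^n$. Each test reads $q$ prescribed positions and accepts at most $2^f$ answer patterns. If $\varphi$ is satisfiable, some string passes at least half of the tests. Otherwise, every string passes at most a fraction $2^{1+f-q}$ of them.

We turn these tests into linear functions of the reference. This lemma and the two after it are proved in the Appendix.

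**Lemma 3.** With $f,q,\varphi,n$ as in Lemma 2, one can construct in polynomial time a list of rational vectors $t\in\mathbb R^n$ with $\|t\|_1\le1$, such that the following holds for a uniformly chosen $t$.

(a) If $\varphi$ is satisfiable, then $\mathbb P(t^Ts=1)\ge2^{-f-1}$ for some $s\in\{\pm1\}^n$.

(b) Otherwise, $\mathbb E\,e^{\theta q\,t^Ts}\le3e^{\theta^2q}$ for all $s\in\{\pm1\}^n$ and $0<\theta\le1/2$.

The next lemma is the key to Theorem 3. It shows that suitably correlated noise turns the peak into an average, although the noise itself has bounded expected peak. For an integer $G\ge2$, put $\lambda=\sqrt{2\ln 2G}$ and fix a rational $\sigma_G\in[8/\lambda,9/\lambda]$ with $O(\log G)$ bits. By (2),

$$
\psi_G:=\sigma_G\,\mathbb E\max_{j\le G}|g_j|\le9 .
$$

**Lemma 4.** Let the $m$ rows of $H$ be split into $G$ nonempty groups, each closed under negation. For row $i$ in group $j$, let

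$$
\xi_i=\sigma_G\,g_j+g_i'/(mG). \tag{4}
$$

Let $h_j(a)$ be the largest value of $H(i,:)a$ in group $j$. If $\sum_jh_j(a)^2\le1$, then

$$
\Big|\,\mathbb E\|Ha+\xi\|_\infty-\psi_G-\frac1G\sum_{j=1}^Gh_j(a)\Big|\le3G^{-3/4}.
$$

Finally, we encode satisfiability as a Euclidean length. Let $\mathcal A$ consist of the 14 nonconstant vectors in $\{\pm1\}^4$.

**Lemma 5.** From a 3-CNF formula with $M$ clauses, one can construct in polynomial time a rational orthogonal projector $P$ on $\mathbb R^{4M}$ with the following property. The number

$$
\omega=\max_{\alpha\in\mathcal A^M}\frac{\|P\alpha\|_2}{\sqrt{4M}}
$$

equals $1$ if the formula is satisfiable, and is at most $1-\gamma/8$ if it is $\gamma$-unsatisfiable.

### B. Approximating Problem 1

The algorithm of [1] maximizes the mean of one critical state at a time. We maximize signed averages of $p$ such means. Let $\mathcal T=\{\pm T(i,:)^T:1\le i\le m\}$.

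> **Algorithm 1** (level $p$)
>
> 1. For each $(t_1,\dots,t_p)\in\mathcal T^p$, find a maximizer of $\frac1p(t_1+\dots+t_p)^Td$ over $\mathcal C$. Take $d=0$ if the objective is zero.
> 2. Evaluate $I_2$ at each of these candidates.
> 3. Return the largest value $J_p$ and its candidate.

**Theorem 1.** Under Assumption 1, for every $p\ge1$,

$$
\max\{\mu,\nu\}\le J_p\le I_2^*\le\mu+\nu, \tag{5}
$$

$$
I_2^*-J_p\le\mu\sqrt{(n_{y_r}+1)/p}. \tag{6}
$$

Hence, for $0<\delta<1$, the impact can be estimated within a factor $2+\delta$ in time $\operatorname{poly}(S,1/\delta)$, and within a factor $1+\delta$ in time $(2m)^{O((n_{y_r}+1)/\delta^2)}\operatorname{poly}(S)$.

*Proof.* We first compare $\mathcal C$ with an ellipsoid. If $\epsilon'>0$, consider the quadratic form $\|Qd\|_2^2+d^TWd/\epsilon'$ on $\operatorname{null}F$. If $\epsilon'=0$, consider $\|Qd\|_2^2$ on $\operatorname{null}F\cap\operatorname{null}W$. By Assumption 1, the kernel of this form affects neither feasibility nor $Td$, so we factor it out. The form then defines a Euclidean norm, whose unit ball $\mathcal E$ satisfies

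$$
\mathcal E\subseteq\mathcal C\subseteq\sqrt{n_{y_r}+1}\;\mathcal E. \tag{7}
$$

In particular, all the maxima are attained. Let $\|\cdot\|_*$ be the dual norm, which is also Euclidean. The first inclusion gives $\|t\|_*\le\mu$ for $t\in\mathcal T$.

The function $I_2$ is convex and even, so $I_2(d)\ge I_2(0)=\nu$. Some constant tuple $(t,\dots,t)$ gives a candidate with $\|Td\|_\infty=\mu$, and this candidate has $I_2(d)\ge\mu$ by Jensen's inequality. The triangle inequality completes (5).

Next, let $d^*$ be optimal. Let $\tau\in\mathcal T$ be the row at which $\|Td^*+\xi\|_\infty$ is attained, multiplied by the sign of that entry. Put $\bar\tau=\mathbb E\tau$. Evaluating $Td+\xi$ at the same signed entry gives

$$
I_2(d)\ge I_2^*+\bar\tau^T(d-d^*)\qquad\text{for all }d.
$$

Draw $p$ independent copies of $\tau$. Let $\hat\tau$ be their average and $\hat d$ the corresponding candidate. Then $\bar\tau^Td^*=\mathbb E[\hat\tau^Td^*]\le\mathbb E[\hat\tau^T\hat d]$. Using (7), we obtain

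$$
I_2^*-J_p\le\mathbb E\big[\bar\tau^T(d^*-\hat d)\big]\le\mathbb E\big[(\hat\tau-\bar\tau)^T\hat d\big]\le\sqrt{n_{y_r}+1}\;\mathbb E\|\hat\tau-\bar\tau\|_* .
$$

By independence, $\mathbb E\|\hat\tau-\bar\tau\|_*^2\le\mu^2/p$. This proves (6).

It remains to bound the running time. Each convex problem can be solved to accuracy $\delta\mu$ in polynomial time. This weakens the lower bounds on $J_p$ by at most $\delta\mu\le\delta I_2^*$. Since $\nu\ge\mathbb E|\xi_i|$ for all $i$, (3) gives

$$
\operatorname{Var}\|Td+\xi\|_\infty\le\tfrac\pi2\nu^2\le\tfrac\pi2I_2(d)^2 .
$$

Thus, a median of sample means with $O(\delta^{-2}p\log 2m)$ samples per candidate evaluates all $(2m)^p$ candidates to relative error $\delta$, with probability at least $2/3$. We divide the result by $1+\delta$. Taking $p=1$ or $p=\lceil(n_{y_r}+1)/\delta^2\rceil$, and decreasing $\delta$ by a constant factor, gives the two claims. $\square$

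### C. The Factor Two Is Optimal

The upper end of (5) is approached when the attack displaces so many critical states that one of them also receives nearly the largest noise. We show that it is hard to decide whether some reference makes this possible.

**Theorem 2.** Fix $0<\eta<1/2$. There is a randomized polynomial-time map from 3-CNF formulas $\varphi$ to replay instances as in Lemma 1(a), with $\mu\le1$ and $|\nu-1|\le\eta$, such that with probability at least $0.9$,

$$
I_2^*\ge2-\eta\ \text{ if $\varphi$ is satisfiable},\qquad I_2^*\le1+\eta\ \text{ otherwise}.
$$

Consequently, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm estimates the impact within a constant factor $\rho<2$.

*Proof.* Choose $\theta\in(0,\eta^2)$ such that $1/\theta$ is an integer. Since $q\ge f^2/4$, we can fix an even $f$ with

$$
6e^{-\theta^2q}\le2^{-(f+1)/\theta}. \tag{8}
$$

Apply Lemma 3. By adding unused positions, we may assume that $n$ exceeds any given constant. Below, $o(1)$ refers to $n\to\infty$.

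Let $\ell$ be the least positive integer with $2^{(f+1)\ell}\ge n$, and put $m=2^{(f+1)\ell/\theta}$. Then $n\le m^\theta\le2^{f+1}n$, so $m$ is polynomial in $n$. Generate the $m$ rows of $H$ independently, each as the average $\bar t$ of $\ell$ independent vectors from the list. Choose a rational $\sigma=(1+o(1))(2\ln m)^{-1/2}$ and apply Lemma 1(a). The rows have $1$-norm at most one, so $\mu\le1$. By (2), $\nu=1+o(1)$.

Suppose first that $\varphi$ is satisfiable, and take $s$ from Lemma 3(a). Then

$$
\mathbb P(\bar t^{\,T}s=1)\ge2^{-(f+1)\ell}=m^{-\theta}.
$$

By Chebyshev's inequality, with probability $1-o(1)$ at least $m^{1-\theta}/2$ entries of $Hs$ equal one. Set $y_r=s$ and keep only those entries. Then (2) gives

$$
I_2^*\ge1+\sqrt{1-\theta}-o(1)\ge2-\eta .
$$

Suppose now that $\varphi$ is unsatisfiable, and fix $s\in\{\pm1\}^n$. Apply Lemma 3(b) to $s$ and to $-s$. Markov's inequality and (8) give

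$$
\mathbb P(|\bar t^{\,T}s|\ge2\theta)\le2\big(3e^{\theta^2q}e^{-2\theta^2q}\big)^\ell\le\big(6e^{-\theta^2q}\big)^\ell\le1/m .
$$

Call an entry of $Hs$ large if its absolute value is at least $2\theta$. The probability that some $s\in\{\pm1\}^n$ produces $n$ or more large entries is at most

$$
2^n\binom mn m^{-n}\le2^n/n!=o(1).
$$

Fix a matrix $H$ for which this does not happen. For any $s\in\{\pm1\}^n$, choose a set $\mathcal B$ of $n$ indices containing all the large entries. Then $\|Hs+\xi\|_\infty\le\max\{X_1,X_2\}$, where

$$
X_1=1+\max_{i\in\mathcal B}|\xi_i|,\qquad X_2=2\theta+\|\xi\|_\infty .
$$

By (2) and $n\le m^\theta$, we have $\mathbb EX_1\le1+\sqrt\theta+o(1)$ and $\mathbb EX_2\le1+2\theta+o(1)$. By (3), both standard deviations are at most $\sigma=o(1)$. Since $2\theta\le\sqrt\theta<\eta$,

$$
\mathbb E\max\{X_1,X_2\}\le\max\{\mathbb EX_1,\mathbb EX_2\}+2\sigma\le1+\eta
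$$

for large $n$, uniformly in $s$. The convex function $I_2$ attains its maximum over $[-1,1]^n$ at a vertex. Hence $I_2^*\le1+\eta$.

Finally, given $\rho<2$, choose $\eta$ with $(2-\eta)/\rho>1+\eta$. Comparing an estimate within the factor $\rho$ with $1+\eta$ then decides satisfiability with bounded error. $\square$

**Remark 1.** Multiply $Q_z$ by $2/3$ in these instances. By (3) and Chebyshev's inequality, $\max_d\mathbb P(\|z_{1:N}\|_\infty\ge1)$ is $1-o(1)$ in the first case and $o(1)$ in the second. The tractable metric $I_1(d)=\max_i\mathbb P(|z^{(i)}_{1:N}|\ge1)$ is $o(1)$ in both cases, for all admissible $d$. Thus, the factor two can separate a safe system from an unsafe one. $\square$

### D. The Exponent $1/\delta^2$ Is Optimal

Theorem 2 uses many reference signals. We now remove the reference, so that only the injected signal is optimized. Theorem 1 then attains the factor $1+\delta$ in time $S^{O(1/\delta^2)}$.

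**Theorem 3.** Fix a rational $\epsilon>0$. Restrict Problem 1 to FDI attacks, or to bias injection attacks, with $N=1$, $n_{y_r}=1$, and $L_{y_r}=0$.

(a) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the impact cannot be estimated within a factor $1+\delta$ in time $\operatorname{poly}(S,1/\delta)$. For deterministic algorithms, $\mathsf P\ne\mathsf{NP}$ suffices.

(b) Under Assumption 2, there are $c,\delta_0>0$ such that, for each fixed $0<\delta\le\delta_0$, the impact cannot be estimated within a factor $1+\delta$ in time $O(S^{c/\delta^2})$.

*Proof.* Let $\varphi$ have $M_0$ clauses and be either satisfiable or $\gamma$-unsatisfiable. Let $2\le G\le M_0$ and $b=\lceil M_0/G\rceil$. Add tautological clauses until there are $M=bG\le2M_0$ clauses. This at most halves $\gamma$. Lemma 5 then gives a projector $P$ with $\omega=1$ in the first case and $\omega\le1-\gamma/16$ in the second.

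Split the clauses into $G$ blocks of size $b$. Let $\mathcal A_j\subset\mathbb R^{4M}$ consist of the $14^b$ vectors that have an element of $\mathcal A$ at each clause of block $j$ and vanish elsewhere. Group $j$ of the rows of $H$ consists of $(P\alpha)^T$ for $\alpha\in\mathcal A_j$. Each group is closed under negation, and $m=G\,14^b$.

Apply Lemma 1(b) with $R=1/(4b)$ and the covariance of (4), which is positive definite. The construction time and the input size are both at most

$$
M^{c_1}2^{c_1M/G} \tag{9}
$$

for a constant $c_1$ independent of $G$ and $\varphi$.

We next compute the impact. Here $h_j(a)=\max_{\alpha\in\mathcal A_j}\alpha^TPa$. The blocks occupy disjoint sets of $4b$ coordinates. For admissible $a$, the Cauchy–Schwarz inequality therefore gives

$$
\sum_jh_j(a)^2\le4b\|Pa\|_2^2\le1 .
$$

Moreover, $\mathcal A_1+\dots+\mathcal A_G=\mathcal A^M$, so

$$
\max_{\|a\|_2^2\le R}\frac1G\sum_jh_j(a)=\frac1{G\sqrt{4b}}\max_{\alpha\in\mathcal A^M}\|P\alpha\|_2=\frac{\omega}{\sqrt G}.
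$$

Lemma 4 now yields

$$
\big|I_2^*-\psi_G-\omega G^{-1/2}\big|\le3G^{-3/4}. \tag{10}
$$

In particular, $I_2^*\le13$. An estimate within a factor $1+\delta$ thus lies in $[I_2^*-13\delta,I_2^*]$.

Compute such an estimate $\hat I_\varphi$ for $\varphi$. Compute another one, $\hat I_0$, for a formula of $M$ tautologies, using the same $G$. By (10),

$$
\big|\hat I_0-\hat I_\varphi-(1-\omega)G^{-1/2}\big|\le6G^{-3/4}+13\delta .
$$

There is a constant $G_0=G_0(\gamma)$ such that the right side is smaller than $\gamma G^{-1/2}/32$ whenever

$$
G\ge G_0,\qquad \delta\le\frac{\gamma}{1000\sqrt G}. \tag{11}
$$

Since $1-\omega$ is either zero or at least $\gamma/16$, the two estimates then decide which case holds.

For (a), take $\gamma$ from the PCP theorem, $G=M_0$, and $\delta=\gamma/(1000M_0)$. Then (11) holds for all large formulas, and both (9) and $1/\delta$ are polynomial in $M_0$.

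For (b), take $\beta,\gamma,D$ from Assumption 2, and put $G=\lfloor(\gamma/(1000\delta))^2\rfloor$. If $\delta_0$ is small enough, then (11) holds, $G\delta^2\ge\gamma^2/(2\cdot10^6)$, and $2c_1D/G\le\beta/2$. Formulas with fewer than $G$ clauses are decided directly. For the others, $M\le2Dn_0$, so the construction takes time $\operatorname{poly}(n_0)\,2^{\beta n_0/2}$. By (9), for fixed $\delta$,

$$
S^{c/\delta^2}\le\operatorname{poly}(n_0)\,2^{c\,c_2n_0},\qquad c_2=4\cdot10^6c_1D/\gamma^2 .
$$

Choose $c=\beta/(2c_2)$, which does not depend on $\delta$. An algorithm with running time $O(S^{c/\delta^2})$ would then contradict Assumption 2. $\square$

**Remark 2.** The constant hidden in $O(S^{c/\delta^2})$ may depend on $\delta$. Thus, Assumption 2 excludes the running time $\kappa(\delta)\operatorname{poly}(S)$ for every function $\kappa$. $\square$

## V. Attack Strategies That Realize the Hard Instances

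We now prove Lemma 1. Both constructions use $N=1$, $A=0$, $C=\mathbf I$, $L_{\hat x}=0$, $Q_{y_r}=\mathbf I$, and a matrix $B$ of full row rank. The plant is therefore controllable and observable, and the loop is stable. Furthermore, $\Sigma_e=\Sigma_v$, $K=0$, and $\Sigma_r=\Sigma_v+\Sigma_w$. In both cases $Bu=0$, so $\hat x=0$.

### A. Replay Attacks

Take $m$ states and $2m$ actuators, with

$$
B=[\,\mathbf I\ \ {-\mathbf I}\,],\qquad L_{y_r}=\begin{bmatrix}H\\H\end{bmatrix},\qquad Q_z=\mathbf I,\qquad\Sigma_v=\Sigma_w=\sigma^2\mathbf I .
$$

In normal operation, the two banks of actuators cancel. Hence $z(k+1)=v(k)$, and $y(k)=v(k-1)+w(k)$ is white with covariance $\Sigma_r$.

The attacker replays all the sensors and blocks the second bank. Then $\tilde r(k)=\Sigma_r^{-1/2}y(k-2)$ for $k=0,1$, so the residual sequence has its nominal distribution for every $y_r$. Meanwhile,

$$
z(1)=Hy_r+v(0).
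$$

The strategy forces $a_{0:1}=0$, so the admissible set is the cube $[-1,1]^n$ and Assumption 1 holds. This proves Lemma 1(a).

### B. FDI and Bias Injection Attacks

Take $m+n$ states, with $B=\mathbf I$, $L_{y_r}=0$, $Q_z=[\,\mathbf I\ \ H\,]$, and

$$
\Sigma_v=\operatorname{diag}(\Sigma-\kappa HH^T,\ \kappa\mathbf I),\qquad \Sigma_w=\operatorname{diag}\Big(\mathbf I,\ \big(\tfrac R{4\epsilon}-\kappa\big)\mathbf I\Big).
$$

Both matrices are positive definite for the rational choice

$$
\kappa=\min\Big\{\frac R{8\epsilon},\ \frac1{1+\operatorname{tr}(H^T\Sigma^{-1}H)}\Big\}.
$$

The attacker adds $a(k)$ to the last $n$ actuators. Then

$$
z(1)=Ha(0)+Q_zv(0),\qquad Q_z\Sigma_vQ_z^T=\Sigma .
$$

The residual covariance is unchanged, and only the mean of $\tilde r(1)$ is shifted. The lower diagonal block of $\Sigma_r$ is $\frac R{4\epsilon}\mathbf I$, so the divergence equals $2\epsilon\|a(0)\|_2^2/R$. Thus, (1) is equivalent to $\|a(0)\|_2^2\le R$. The signal $a(1)$ affects neither $z(1)$ nor $\tilde r_{0:1}$. Hence Assumption 1 holds, and FDI and bias injection have the same impact. This proves Lemma 1(b).

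## VI. Example

We show that the rate $p^{-1/2}$ in (6) is sharp, without any complexity assumption. Put $G=4p$. In Lemma 1(b), take $R=1$ and the $2G$ rows $\pm e_j^T$ of length $G$. Place $e_j^T$ and $-e_j^T$ in group $j$, and use the noise (4). Then $\mu=1$ and $h_j(a)=|a_j|$. By Lemma 4, the impact of every admissible $a$ is within $3G^{-3/4}$ of $\psi_G+\|a\|_1/G$.

Each candidate of Algorithm 1 has at most $p$ nonzero entries in $a$, so $\|a\|_1\le\sqrt p$. An attack spread evenly over all $G$ compromised actuators has $\|a\|_1=2\sqrt p$. Therefore,

$$
I_2^*-J_p\ge\frac1{4\sqrt p}-6(4p)^{-3/4}=\Big(\frac14-o(1)\Big)\frac{\mu}{\sqrt p}.
$$

In this example, the attacker gains by spreading its budget, because it does not know which critical states the noise will push furthest.

## VII. Conclusion and Future Work

We determined how well the worst-case expected peak of [1] can be approximated. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the polynomial-time threshold is exactly two (Theorems 1 and 2). With a bounded number of references, every fixed accuracy $\delta$ is attainable in polynomial time, and under randomized Gap-ETH the optimal exponent is $\Theta(1/\delta^2)$ (Theorems 1 and 3).

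Two questions remain. Firstly, our lower bounds use plants of growing dimension, so they leave open the complexity for a fixed plant and a growing horizon. Secondly, we have not determined how many references are needed before the factor-two barrier appears.

## Appendix: Proofs of Lemmas 3–5

*Proof of Lemma 3.* Consider a test that reads the positions $i_1,\dots,i_q$. Discard any accepting pattern that gives two different values to a repeated position. For each remaining accepting pattern $\alpha\in\{\pm1\}^q$, put

$$
t=\frac1q\sum_{j=1}^q\alpha_je_{i_j}
$$

in the list. Add zero vectors as padding, so that every test contributes exactly $2^f$ vectors. If $s$ passes a test, one of that test's vectors has $t^Ts=1$. This proves (a).

For (b), draw a string $s'\in\{\pm1\}^n$ with independent entries and $\mathbb Es'_i=\theta s_i$. The probability that $s'$ produces the pattern $\alpha$ is at least

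$$
\prod_{j=1}^q\frac{1+\theta\alpha_js_{i_j}}2\ \ge\ 2^{-q}\exp\big(\theta q\,t^Ts-\theta^2q\big).
$$

The product is a lower bound because a repeated position only repeats a factor that is at most one. The inequality uses $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

Different patterns of one test are mutually exclusive. Sum over the patterns and average over the tests. Since every string passes at most a fraction $2^{1+f-q}$ of the tests,

$$
2^{1+f-q}\ge2^{f-q}e^{-\theta^2q}\;\mathbb E\big[e^{\theta q\,t^Ts}\,\mathbf 1\{t\text{ is not padding}\}\big].
$$

The last expectation is thus at most $2e^{\theta^2q}$. The padding contributes at most $1$, which proves (b). $\square$

*Proof of Lemma 4.* Write $h_j=h_j(a)$ and $\sigma=\sigma_G$. Removing the terms $g_i'/(mG)$ changes the expected peak by at most $\mathbb E\|g'\|_1/(mG)\le1/G$. Since each group is closed under negation, we have $0\le h_j\le1$, and the remaining expected peak is

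$$
\Psi=\mathbb E\max_{j\le G}\big(h_j+\sigma|g_j|\big).
$$

It suffices to prove

$$
0\le\Psi-\psi_G-\frac1G\sum_jh_j\le2G^{-3/4}. \tag{12}
$$

The index that maximizes $|g_j|$ is uniformly distributed. Evaluating $h_j+\sigma|g_j|$ at this index gives the left inequality.

For the right inequality, let $\pi_j$ be the probability that $j$ attains the maximum in $\Psi$. Then

$$
\Psi\le\psi_G+\sum_j\pi_jh_j. \tag{13}
$$

Fix $j$ with $h_j>0$, and put $\Delta=h_j/\sigma\le\lambda h_j/8$. The set

$$
E=\Big\{g\in\mathbb R^G:\ g_j\ge\max_{i\ne j}|g_i|\Big\}
$$

has Gaussian probability $1/(2G)=e^{-\lambda^2/2}$. Since all $h_i$ are nonnegative, $j$ can attain the maximum only if $|g_j|+\Delta\ge\max_{i\neq j}|g_i|$. The symmetry of $g_j$ and a shift of the Gaussian density give

$$
\pi_j\le2\,\mathbb P(g+\Delta e_j\in E)=2\,\mathbb E\big[\mathbf 1_E(g)\,e^{\Delta g_j-\Delta^2/2}\big].
$$

Apply Hölder's inequality, with the exponent $\lambda/\Delta\ge8$ on the exponential factor. We obtain

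$$
\pi_j\le2\,\mathbb P(E)^{1-\Delta/\lambda}\,e^{(\lambda/\Delta-1)\Delta^2/2}\le\frac{e^{\lambda\Delta}}G\le\frac{(2G)^{h_j/4}}G\le\frac{1+(2G)^{1/4}h_j}G .
$$

The last step uses the convexity of $h\mapsto(2G)^{h/4}$ on $[0,1]$. Substituting into (13) and using $\sum_jh_j^2\le1$ proves (12). $\square$

*Proof of Lemma 5.* By repeating literals, we may assume that every clause has exactly three. Associate a real number $\zeta_i$ with each variable, and introduce one more number $\zeta_0$. A positive literal has the value $\zeta_i$, and a negative literal has the value $-\zeta_i$. Let $\Phi\zeta\in\mathbb R^{4M}$ list, for each clause, its three literal values followed by $\zeta_0$. Let $P$ be the orthogonal projector onto the range of the integer matrix $\Phi$. Clearly $\omega\le1$.

If the formula is satisfiable, encode a satisfying assignment by $\zeta_i=\pm1$, with $+1$ meaning true, and put $\zeta_0=-1$. Each clause then has both a $+1$ and a $-1$ entry. Hence $\alpha=\Phi\zeta$ belongs to $\mathcal A^M$ and $P\alpha=\alpha$, so $\omega=1$.

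Suppose that the formula is $\gamma$-unsatisfiable. Take $\alpha\in\mathcal A^M$ and write $P\alpha=\Phi\zeta$. Replacing $\alpha$ by $-\alpha$ if necessary, we may assume $\zeta_0\le0$. Set variable $i$ to true exactly when $\zeta_i>0$. At every violated clause, all four entries of $\Phi\zeta$ are nonpositive, whereas $\alpha$ has an entry $+1$. Hence $\|\alpha-P\alpha\|_2^2\ge\gamma M$, and so $\|P\alpha\|_2^2\le(4-\gamma)M$. It follows that $\omega\le\sqrt{1-\gamma/4}\le1-\gamma/8$. $\square$
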